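# Classification of Exact Particle Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The Exact Daum and Huang (EDH) flow carries out a linear Gaussian Bayes update with a vector field that has finitely many parameters. This paper determines when the same is possible for other priors, sensors, and state spaces. For a smooth sensor with additive Gaussian noise on any manifold, we prove that an exact flow depending algebraically on finitely many parameters can exist only if the prior law of the noise-free measurement is a polynomial times a Gaussian. Under a regularity assumption this condition is also sufficient, and we give the flows in closed form. The number of basis vector fields they require is polynomially equivalent to the determinantal complexity of an explicit polynomial. It is exponential for generic priors of high degree, and it is polynomial for all succinctly described priors of this form if and only if Valiant's permanent versus determinant conjecture is false. Finally, if the posteriors can be obtained from one another by any finite-dimensional Lie group of transformations, then the noise-free measurement is exactly Gaussian. In particular, range, bearing, and attitude sensors admit no exact update of either kind, whatever the prior.

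**Keywords:** Particle Flow, Fisher-Rao Gradient Flow, Nonlinear Filtering, Lie Groups, Algebraic Complexity

## 1. Introduction

This paper asks which Bayesian updates can be performed exactly by a particle flow with finitely many parameters. A log-homotopy particle flow (Daum and Huang, 2007) moves unweighted samples from the prior to the posterior along a prescribed path of densities. For a Gaussian prior and a linear sensor, an affine vector field does this without error. This is the EDH flow (Daum et al., 2010).

Yi, Cortés, and Atanasov (2025) identify the path with a Fisher-Rao gradient flow and recover the EDH flow by restricting to Gaussian densities. For other models they obtain approximate flows, and they propose an extension to Lie groups for robot state estimation. Their work raises three questions:

1. Is the loss of exactness caused by the choice of parameterization, or is it unavoidable?
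2. When a finite exact parameterization exists, how large must it be?
3. Can another transformation group do for a nonlinear model what the affine group does for the linear Gaussian one?

We address all three. The common idea is that a finite parameterization of the particle motion forces an algebraic relation on the Bayesian evidence, and few models satisfy such a relation.

### 1.1 Related Work

**Particle Flow.** Exact flows exist for very general models if one may solve a Poisson equation or integrate the transient density (Moser, 1965; Yang et al., 2016; Heng et al., 2021). Implementations instead use a finite basis (Yang et al., 2016) or a local linearization (Li and Coates, 2017). Dai and Daum (2021) describe a family of stochastic flows that are exact for linear Gaussian models. Wang and Luo (2025) use Hermite expansions to solve the gain equation for Gaussian mixtures and polynomial sensors. Our construction in Section 4 relies on the same classical Hermite calculus. We know of no earlier necessary condition that covers arbitrary bases or local formulas.

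**Finite-Dimensional Filters.** A classical program asks when the filtering density has finitely many recursively computable statistics. It produced new filters (Beneš, 1981; Daum, 1986), impossibility results (Hazewinkel et al., 1983), and a classification of estimation algebras of maximal rank (Yau and Hu, 2005). Our question is its analogue for particle motion. The earlier obstructions do not apply, because in a single update the density is always determined by the measurement and the pseudo-time. Polynomial multiples of Gaussians have long served as approximate filtering densities (Sorenson and Stubberud, 1968).

**Characterization Theorems.** Alghamdi and Calmon (2021) prove that the conditional mean in a scalar Gaussian channel is a polynomial only for Gaussian or constant inputs. Part of our Proposition 6 extends this to algebraic conditional means in any dimension.

Exponential families that a group maps onto themselves are studied by Borges and Pfanzagl (1965), Barndorff-Nielsen et al. (1982), and Tojo and Yoshino (2021). Kıral et al. (2026) use them for variational learning. Our Theorem 16 does not assume this invariance: the posteriors need only lie inside some orbit.

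### 1.2 Paper Contributions and Organization

The main contribution is a classification of the models that admit an exact finitely parameterized flow. Section 2 defines this class of flows. Section 3 proves the necessary condition (Theorem 7). Section 4 constructs the flows and proves the converse (Theorems 11 and 12). Section 5 determines the required number of basis fields up to a polynomial (Theorem 13). Section 6 treats updates by Lie groups (Theorem 16).

**Notation.** We write $p_{\mathcal N}(\cdot\,;\mu,\Sigma)$ for a Gaussian density and $Xf$ for the derivative of a function $f$ along a vector field $X$. For a positive density $q$, we set $\operatorname{div}_qX=\nabla\cdot(qX)/q$. The Laplacian is $\Delta$. Gaussian laws may be degenerate. A property holds for *generic* parameters if it holds outside the zero set of a nonzero polynomial.

## 2. Background

The state $x$ lies in a smooth manifold $M$ with a smooth volume element, for example $\mathbb R^n$ or $SE(3)$. The prior density $p$ is smooth and positive. The measurement is $z=h(x)+v$, where $h:M\to\mathbb R^m$ is smooth and $v\sim\mathcal N(0,R)$, with $R\succ0$, is independent of $x$. Multiplying by $R^{-1/2}$, we take $R=I$. Throughout, $\nu$ denotes the law of $h(x)$ under the prior.

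### 2.1 Log-Homotopy Particle Flow

Let $\ell_z=\frac12\|z-h\|^2$. The *transient density*, its normalizing constant, and the mean of $\ell_z$ are

$$
p_{z,\lambda}=\frac{p\,e^{-\lambda\ell_z}}{Z(z,\lambda)},\qquad
Z(z,\lambda)=\int e^{-\lambda\|z-y\|^2/2}\,\nu(dy),\qquad
c(z,\lambda)=\mathbb E_{p_{z,\lambda}}[\ell_z]=-\partial_\lambda\log Z .
$$

The functions $Z$ and $c$ are analytic on $\mathbb R^m\times(0,\infty)$. Particles with velocity $\phi$ follow the transient density when the Liouville equation $\partial_\lambda p_{z,\lambda}=-\nabla\cdot(p_{z,\lambda}\phi)$ holds. Equivalently,

$$
\operatorname{div}_{p_{z,\lambda}}\phi=\operatorname{div}_p\phi-\lambda\,\phi\,\ell_z=\ell_z-c(z,\lambda). \tag{1}
$$

The substitution $\lambda=1-e^{-t}$ gives the Fisher-Rao gradient flow started at the prior (Yi et al., 2025). It only rescales $\phi$, so our results apply to Fisher-Rao particle flows as well.

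### 2.2 Finitely Parameterized Flows

Solutions of (1) that draw mass in from infinity must be excluded.

**Definition 1 (Mass Conservation).** A $C^1$ vector field $X$ *conserves mass* if $\int\nabla\cdot(qX)\,dx=0$ for every transient density $q$ for which the integrand is integrable.

This is automatic on a compact manifold. On $\mathbb R^n$, a cutoff argument shows that it holds whenever $\mathbb E_p\|X\|<\infty$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A *Nash function* is an analytic function with a semialgebraic graph. Examples are rational functions without poles and the entries of the square root of a positive definite matrix.

**Definition 2 (Finitely Parameterized Flow).** A *finitely parameterized flow* is a family $\{X_a\}_{a\in A}$ of mass-conserving vector fields, with $A\subset\mathbb R^k$ open and semialgebraic, such that $X_a(x)$ and $\nabla\cdot X_a(x)$ are Nash functions of $a$ for each fixed $x$.

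The flow is *exact* if, for each $(z,\lambda)$ in some nonempty open set $U\subset\mathbb R^m\times(0,1)$, some $X_a$ satisfies (1). It has *$k$ modes* if $A=\mathbb R^k$ and $X_a=\sum_{j=1}^ka_jX_j$.

The dependence on $x$ is unrestricted and may be tailored to the model. The parameter $a$ may be any function of $(z,\lambda)$, including exact posterior moments. Subject to mass conservation, the definition covers:

- affine flows and Galerkin flows in any finite basis;
- locally linearized flows, which are rational in $z$, $\lambda$, and a mean and covariance;
- stochastic flows whose probability current, divided by the density, has the stated form.

It does not cover exponential dependence on the parameters, or methods that also change particle weights.

We call a function $f$ *algebraic* if $B(\theta,f(\theta))=0$ for some nonzero polynomial $B$. For an analytic function, such a relation extends from an open set to the whole connected domain. Sums, products, quotients, and derivatives of analytic algebraic functions are algebraic. We use three facts from Bochnak et al. (1998, Chapters 2 and 8):

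- Projections and connected components of semialgebraic sets are semialgebraic.
- A function with a semialgebraic graph is algebraic.
- The Nash functions on an open semialgebraic set form a Noetherian ring. Hence any collection of them has a semialgebraic common zero set.

## 3. A Necessary Condition for Exactness

The following laws are the ones that will remain.

**Definition 3 (Hermite-Gaussian Law).** A law on $\mathbb R^m$ is *Hermite-Gaussian* if it is the law of $\hat y+H\xi$, where $H\in\mathbb R^{m\times r}$ is injective and $\xi$ has density $P(\xi)\,p_{\mathcal N}(\xi;0,I)$ for a polynomial $P\ge0$. The case $r=0$ is a point mass.

There are two difficulties. We know nothing about the map $(z,\lambda)\mapsto a$, so the parameters must be eliminated. Also, (1) involves only the $\lambda$-derivative of $\log Z$, whereas identifying $\nu$ will require its $z$-gradient. We begin with the elimination.

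**Lemma 4 (Elimination of Parameters).** *If an exact finitely parameterized flow exists, then $c$ is algebraic.*

*Proof.* Shrink $U$ to a ball. For each $x\in M$, the function

$$
(z,\lambda,a,\kappa)\mapsto \operatorname{div}_pX_a(x)-\lambda X_a\ell_z(x)-\ell_z(x)+\kappa
$$

is Nash on $U\times A\times\mathbb R$. The common zero set of these functions is therefore semialgebraic.

At a point of this set, $\nabla\cdot(p_{z,\lambda}X_a)=(\ell_z-\kappa)p_{z,\lambda}$ is integrable, so mass conservation gives $\kappa=c(z,\lambda)$. By exactness, every $(z,\lambda)\in U$ occurs. The projection that forgets $a$ is thus the graph of $c$ over $U$. ∎

**Lemma 5 (Algebraic Logarithmic Gradient).** *Let $f$ be entire on $\mathbb C^m$ and positive on $\mathbb R^m$, with $|f(z)|\le Ce^{C\|z\|^2}$. If each $\partial_if/f$ is algebraic, then $f=Qe^S$ for real polynomials $Q>0$ and $S$ with $\deg S\le2$.*

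*Proof.* Let $g=\partial_if/f$ satisfy $\sum_{j\le e}B_jg^j=0$ with $B_e\ne0$. Then $B_eg$ satisfies a monic equation with polynomial coefficients, so it is polynomially bounded off the zeros of $f$. By Riemann's extension theorem and Liouville's theorem, it is a polynomial. Hence $B\nabla f/f$ is polynomial for some polynomial $B\ne0$.

At a zero of $f$, restrict to a complex line on which $f\not\equiv0$. The logarithmic derivative has a pole there, so $B$ vanishes there. The zero set of $f$ is therefore a union of irreducible components of $\{B=0\}$.

Dividing out these finitely many factors with their multiplicities gives $f=Qe^S$, with $Q$ a polynomial and $S$ entire. The gradient of $S$ is rational and entire, so $S$ is a polynomial. The growth bound along complex rays gives $\deg S\le2$.

Finally, $e^{2i\operatorname{Im}S}=\overline Q/Q$ on $\mathbb R^m$. The exponential of a nonconstant polynomial is not rational. So $\operatorname{Im}S$ is constant and can be absorbed in $Q$. ∎

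The heat equation resolves the second difficulty.

**Proposition 6 (Algebraic Evidence).** *If $c$ is algebraic, then $\nu$ is Hermite-Gaussian.*

*Proof.* The function $u(z,t)=(2\pi t)^{-m/2}Z(z,1/t)$ is the density of $\nu*\mathcal N(0,tI)$, and it solves $\partial_tu=\frac12\Delta u$. Define

$$
\rho=\partial_t\log u=-\frac m{2t}+\frac{c(z,1/t)}{t^2},\qquad w=\nabla_z\log u,\qquad e_j=\partial_t^j\nabla_z\rho\quad(j\ge0).
$$

The functions $\rho$ and $e_j$ are algebraic, and $\partial_tw=e_0$.

*Step 1: $w$ is algebraic.* Both $u$ and $\rho u=\partial_tu$ solve the heat equation. Comparing the two equations gives

$$
e_0^\top w=\partial_t\rho-\tfrac12\Delta\rho .
$$

Moreover, $e_{j+1}^\top w=\partial_t(e_j^\top w)-e_j^\top e_0$. By induction, every $e_j^\top w$ is algebraic.

We claim that $w(z,t)$ lies in the span of the vectors $e_j(z,t)$. Let $b$ be orthogonal to all of them. By analyticity, $b^\top e_0(z,T)=0$ for every $T>0$, so $b^\top w(z,T)$ does not depend on $T$. On the other hand,

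$$
\|w(z,T)\|\le\frac{\sup_{s\ge0}s\,e^{-s^2/(2T)}}{T\,Z(z,1/T)}\le\frac1{\sqrt T\,Z(z,1/T)}\longrightarrow0\qquad(T\to\infty).
$$

Thus $b^\top w(z,t)=0$, which proves the claim.

If all $e_j$ vanish, then $w=0$. Otherwise, choose a point where their rank is maximal, and let the columns of $E$ be a subfamily that is a basis there. Near this point, $w=E(E^\top E)^{-1}E^\top w$. Both $E$ and $E^\top w$ are algebraic, so $w$ is algebraic.

*Step 2: identification of $\nu$.* Choose $t_0>0$ at which the polynomial relations for the entries of $w$ do not vanish identically. The function $u(\cdot,t_0)$ is entire and bounded by $Ce^{\|\operatorname{Im}z\|^2/(2t_0)}$. Lemma 5 gives $u(\cdot,t_0)=Qe^S$.

The quadratic part of $S$ is negative definite. Otherwise $S$ would be convex along some direction, and $Qe^S$ would have infinite integral on every line in that direction. Taking Fourier transforms and dividing by $e^{-t_0\|\omega\|^2/2}$, we obtain

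$$
\hat\nu(\omega)=\tilde Q(\omega)\exp\!\big(i\omega^\top\hat y-\tfrac12\omega^\top\Gamma\omega\big),
$$

where $\Gamma$ is real symmetric and $\tilde Q$ is a polynomial with $\tilde Q(0)=1$.

Since $|\hat\nu|\le1$, we have $\Gamma\succeq0$, and $\tilde Q$ is constant along $\ker\Gamma$. Write $\Gamma=HH^\top$ with $H$ injective. Then $\tilde Q$ is a polynomial in $H^\top\omega$, and Fourier inversion gives the form in Definition 3. ∎

Lemma 4 and Proposition 6 together prove the first main result.

**Theorem 7 (Exactness Forces a Hermite-Gaussian Law).** *For any manifold, prior, and sensor as in Section 2, an exact finitely parameterized flow can exist only if $\nu$ is Hermite-Gaussian.*

**Corollary 8 (Sensors Without Exact Flows).** *No finitely parameterized flow is exact in either of the following cases.*

1. *The prior is arbitrary, and some nonconstant linear combination of the components of $h$ is bounded above or below.*
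2. *The prior is Gaussian on $\mathbb R^n$, and $h$ is a polynomial of degree at least two.*

*Proof.* The support of a Hermite-Gaussian law is an affine subspace, which excludes the first case. Such a law also has $\mathbb E\,e^{\delta\|h\|^2}<\infty$ for some $\delta>0$. In the second case, $\|h(x)\|^2$ is at least a positive multiple of $\|x\|^4$ far out in an open cone, so this expectation is infinite. ∎

The first case includes unit-vector bearings, attitude sensors, and saturating sensors. It also includes the range sensor $h(x)=\|x\|$ tested by Yi et al. (2025), taking $M=\mathbb R^2\setminus\{0\}$. For bounded log-likelihoods, neither Gaussian noise nor a varying measurement is needed.

**Proposition 9 (Compact State Spaces).** *Replace $\ell_z$ by any fixed smooth, bounded, nonconstant function $\ell$. Then no finitely parameterized flow satisfies (1) on an interval of $\lambda$. This applies to every smooth, positive, nonconstant likelihood on a compact manifold.*

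*Proof.* Otherwise, the proof of Lemma 4, with $z$ omitted, shows that $Z'/Z$ is algebraic for $Z(\lambda)=\mathbb E_pe^{-\lambda\ell}$. Lemma 5 gives $Z=Qe^S$, and $\deg S\le1$ because $|Z(\lambda)|\le e^{C|\lambda|}$. Since $Z$ is bounded on the imaginary axis, $Q$ is constant. Then $\ell$ has zero variance, a contradiction. ∎

Theorem 7 is stable under limits: a fixed number of modes cannot make the error in (1) arbitrarily small. The proof is in Appendix A.

**Proposition 10 (Positive Error Floor).** *Suppose $\nu$ is not Hermite-Gaussian. For each $k$ and each nonempty open $U\subset\mathbb R^m\times(0,1)$, there is $\varepsilon>0$ such that every $k$-mode flow with $\operatorname{div}_pX_j,\ X_jh_i\in L^2(p)$ satisfies*

$$
\sup_{(z,\lambda)\in U}\ \inf_a\ \big\|\operatorname{div}_{p_{z,\lambda}}X_a-\ell_z+c(z,\lambda)\big\|_{L^2(p_{z,\lambda})}\ge\varepsilon .
$$

## 4. Hermite-Gaussian Particle Flows

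This section constructs the flows that Theorem 7 leaves possible. Let $M=\mathbb R^n$, $h(x)=Hx$, and $p=P\,p_{\mathcal N}(\cdot\,;\hat x,\Sigma_0)$, where $P>0$ is a polynomial of degree $d$. The transient density is proportional to $P\,p_{\mathcal N}(\cdot\,;\mu,\Sigma)$, where

$$
\Sigma^{-1}=\Sigma_0^{-1}+\lambda H^\top H,\qquad \mu=\Sigma(\Sigma_0^{-1}\hat x+\lambda H^\top z).
$$

For a polynomial $f$, define $Wf(s)=\mathbb E f(s+\xi)$ with $\xi\sim\mathcal N(0,\Sigma)$. Then $W=\exp(\frac12\operatorname{tr}(\Sigma\nabla^2))$, and $W^{-1}$ is obtained by reversing the sign. Both series terminate on polynomials.

**Theorem 11 (Hermite-Gaussian Flow is Exact).** *With $c=W[\ell_zP](\mu)/W[P](\mu)$, define*

$$
G=W[(\ell_z-c)P],\qquad K(s)=\int_0^1\nabla G\big(\mu+\sigma(s-\mu)\big)\,d\sigma,\qquad
\phi=-\frac{\Sigma\,W^{-1}K}{P}. \tag{2}
$$

*Then $\phi$ satisfies (1) for all $z$ and all $\lambda\in[0,1]$, and it transports the prior to the posterior. These fields belong to a single flow with finitely many modes.*

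*Proof.* The stated value of $c$ equals $c(z,\lambda)$, and $G(\mu)=0$. Hence

$$
G(s)=(s-\mu)^\top K(s). \tag{3}
$$

Gaussian integration by parts gives $W[x_if]=(s_i+(\Sigma\nabla)_i)Wf$. Therefore every polynomial field $J$ satisfies

$$
W\big[\nabla\cdot J-(x-\mu)^\top\Sigma^{-1}J\big]=-(s-\mu)^\top\Sigma^{-1}WJ .
$$

For $J=-\Sigma W^{-1}K$, the right side is $G$. Applying $W^{-1}$ gives

$$
\nabla\cdot\big(J\,p_{\mathcal N}(\cdot\,;\mu,\Sigma)\big)=(\ell_z-c)\,P\,p_{\mathcal N}(\cdot\,;\mu,\Sigma),
$$

which is (1) for $\phi=J/P$. This argument works for any polynomial $K$ satisfying (3).

The fields $J/P$ with $\deg J\le d+1$ form a finite-dimensional space. They conserve mass, since their currents are polynomials times Gaussians.

The continuous semialgebraic function $1/P$ has polynomial growth. Thus $\phi$ is smooth in $(x,\lambda)$ and has finite kinetic energy on $[0,1]$. By Ambrosio et al. (2005, Proposition 8.1.8), almost every trajectory exists on $[0,1]$, and the particles have law $p_{z,\lambda}$. ∎

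For $P=1$, formula (2) gives $\phi=-\frac12\Sigma H^\top H(x+\mu)+\Sigma H^\top z$, which is the EDH flow.

For a non-Gaussian example, take $h(x)=x$ and $p\propto(\alpha+x^2)e^{-x^2/2}$, which is bimodal for $0<\alpha<2$. With $\tau=1/(1+\lambda)$ and $\mu=\lambda\tau z$, the exact flow is

$$
\phi=\tau\Big(z-\frac{x+\mu}2\Big)-\tau\,\frac{(\kappa+\tau)(x+\mu)+\tau(\mu-2z)}{\alpha+x^2},\qquad
\kappa=\frac{\tau(2\mu z-2\mu^2-\tau)}{\alpha+\mu^2+\tau}.
$$

To treat general models, we need coordinates that separate the observed and unobserved parts of the state.

**Assumption 1 (Split Model).** There is a diffeomorphism $x\mapsto(\xi,\zeta)$ from $M$ onto a product $\mathbb R^r\times F$ such that $h$ is an injective affine function of $\xi$, and $\xi,\zeta$ are independent under the prior.

This holds for every prior when $h$ is a diffeomorphism onto $\mathbb R^m$. By the Rosenblatt transformation, it also holds for linear sensors when the successive conditional distribution functions of the prior are smooth, with the observed coordinates listed first.

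**Theorem 12 (Classification of Exact Flows).** *Under Assumption 1, the following are equivalent.*

1. *There is an exact finitely parameterized flow.*
2. *There is a flow with finitely many modes that satisfies (1) for all $z$ and $\lambda\in[0,1]$.*
3. *The law $\nu$ is Hermite-Gaussian.*

*Proof.* The second statement implies the first, and the first implies the third by Theorem 7.

If the third holds, the smooth positive density of $\xi$ is a positive polynomial times a Gaussian. Apply Theorem 11 to $\xi$ and leave $\zeta$ fixed. Every transient density is a product with the same $\zeta$-factor, so (1) and mass conservation carry over to $M$. ∎

## 5. Number of Modes of an Exact Flow

The space of fields in Theorem 11 can be exponentially large. We now determine when a smaller one exists. Take $h(x)=x$ on $\mathbb R^n$ and $p\propto P\,p_{\mathcal N}(\cdot\,;0,I)$, with $P>0$ of degree $d$. Let $k(P)$ be the least number of modes of an exact flow, and define the *evidence polynomial*

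$$
Q(s,\tau)=e^{\tau\Delta/2}P(s).
$$

It has total degree $d$ and is positive for $\tau\ge0$.

### 5.1 Review of Determinantal Complexity

The *determinantal complexity* $\operatorname{dc}(f)$ is the least size of a matrix with complex affine entries and determinant $f$.

A *branching program* is a directed acyclic graph with a source, a sink, and affine edge labels. It computes the sum, over source-to-sink paths, of the products of the labels. Let $\beta(f)$ be the least number of vertices of a program computing $f$. We use three published results.

- The quantities $\beta(f)$ and $\operatorname{dc}(f)$ are bounded by polynomials in each other (Valiant, 1979; Mahajan and Vinay, 1997).
- If $g$ divides $f\ne0$, then $\beta(g)$ is bounded by a polynomial in $\beta(f)$ and the number of variables (Sinhababu and Thierauf, 2020).
- Suppose a polynomial family has polynomially bounded degree, circuit size, and number of variables. Then its sums over Boolean values of some of the variables are specializations of permanents of polynomial size (Valiant, 1979).

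Valiant's conjecture states that $\operatorname{dc}(\operatorname{per}_r)$ is not polynomially bounded, where $\operatorname{per}_r$ is the $r\times r$ permanent.

### 5.2 Modes and Determinants

**Theorem 13 (Number of Modes as Determinantal Complexity).** *There is an absolute constant $C$ such that*

$$
\operatorname{dc}(Q)\le\big(n+d+k(P)+1\big)^C,\qquad k(P)\le\big(n+\operatorname{dc}(Q)+1\big)^C .
$$

*Moreover, $Q$ divides $D^d$ for a nonzero determinant $D$ of size at most $k(P)+1$ with real affine entries. The upper bound on $k(P)$ is achieved by a flow that is exact for all $z$ and $\lambda\in[0,1]$.*

*Proof.* Use the coordinates $\tau=1/(1+\lambda)$ and $\mu=(1-\tau)z$, so that $\Sigma=\tau I$.

*From modes to a determinant.* Given modes $X_1,\dots,X_k$ of an exact flow, the functions

$$
g_j=\tau\operatorname{div}_{p_{z,\lambda}}X_j=\tau\operatorname{div}_pX_j-(1-\tau)\,x^\top X_j+\mu^\top X_j
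$$

are affine in $(\mu,\tau)$. Reorder them so that $g_1,\dots,g_l$ is a basis of their span for generic $(\mu,\tau)$. By mass conservation, $g_0=1$ is outside this span. So there are points $x_0,\dots,x_l$ for which $D=\det[g_j(x_i)]$ is a nonzero polynomial.

By (1), at generic points of $U$ the function $\ell_z$ lies in the span of $g_0,\dots,g_l$, with coefficient $c$ on $g_0$. Since $(1-\tau)^2\ell_z(x_i)$ is polynomial in $(\mu,\tau)$, Cramer's rule shows that $(1-\tau)^2Dc$ is a polynomial.

Direct integration gives $Z=\tau^{n/2}e^{-(1-\tau)\|z\|^2/2}\,Q(\mu,\tau)/Q(0,1)$. Hence

$$
c=\frac{n\tau}2+\frac{\tau^2\|\mu\|^2}{2(1-\tau)^2}-\frac{\tau^2}{1-\tau}\,\frac{\mathcal EQ}{Q},\qquad
\mathcal E=\mu^\top\nabla_\mu+(\tau-1)\partial_\tau .
$$

Factor $Q=\prod_iQ_i^{e_i}$ into distinct irreducibles, up to a constant. We conclude that

$$
\tau^2(1-\tau)\,D\sum_ie_i\frac{\mathcal EQ_i}{Q_i}
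$$

is a polynomial.

No $Q_i$ divides $\tau^2(1-\tau)$, because $Q>0$ for $\tau\ge0$. Nor does $Q_i$ divide $\mathcal EQ_i$. If it did, comparing degrees would make it an eigenfunction of $\mathcal E$. It would then be homogeneous in $(\mu,\tau-1)$ of positive degree, forcing $Q(0,1)=0$.

Thus every $Q_i$ divides $D$, and $Q$ divides $D^d$. Since $\operatorname{dc}(D^d)\le d(k+1)$ for $d\ge1$, the factor theorem in Section 5.1 gives the first inequality.

*From a determinant to modes.* Using $W[x_if]=(s_i+\tau\partial_i)Wf$ and $\partial_\tau Q=\frac12\Delta Q$, the polynomial $G$ in (2) is

$$
G=\Big(\tfrac12\|s-z\|^2+\tfrac{n\tau}2-c\Big)Q+\tau(s-z)^\top\nabla_sQ+\tau^2\partial_\tau Q .
$$

It is a combination, with coefficients independent of $s$, of the fixed polynomials

$$
Q,\quad s_iQ,\quad\|s\|^2Q,\quad\partial_{s_i}Q,\quad s^\top\nabla_sQ,\quad\partial_\tau Q .
$$

These have branching programs with $B=O(n\beta(Q))$ vertices in total. For each derivative, take two copies of a program for $Q$ and join them by edges carrying the differentiated labels.

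Consider one of these programs, computing $f$ with labels $L_{uv}$. Let $f_u$ be the sum over paths from the source to $u$, and let $f^v$ be the sum over paths from $v$ to the sink. Telescoping along each path gives

$$
f(s,\tau)-f(\mu,\tau)=\sum_{(u,v)}f_u(s,\tau)\,\big[L_{uv}(s,\tau)-L_{uv}(\mu,\tau)\big]\,f^v(\mu,\tau).
$$

Each bracket is linear in $s-\mu$, and $G(\mu)=0$. Therefore (3) has a solution $K$ whose entries are complex combinations of the $B$ polynomials $f_u(\cdot,\tau)$. Its real part is also a solution.

Each $e^{-\tau\Delta/2}f_u$ has degree less than $B$ in $\tau$. Take the real and imaginary parts of its coefficients, multiply by the coordinate vectors, and divide by $P$. This gives at most $2nB^2$ fixed mass-conserving fields. Their span contains the exact field $-\tau W^{-1}(\operatorname{Re}K)/P$ for every $(z,\lambda)$. ∎

Some high-dimensional non-Gaussian priors have small exact flows. Suppose $P=\prod_i\psi_i(x_i,x_{i+1})$ with positive factors of bounded degree. Then $P$ is a product of bounded-size matrices, each depending on one coordinate. The heat operator acts on each matrix separately, so $k(P)$ is polynomial in $n$. Typical priors behave differently.

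**Corollary 14 (Generic Curse of Dimensionality).** *Let $d\ge2$ be even. For Lebesgue-almost every positive $P$ of degree $d$,*

$$
(n+2)\,(k(P)+1)^2+1\ge\binom{n+d}{d}.
$$

*In particular, $k(P)\ge2^{n-O(\log n)}$ when $d=n$.*

*Proof.* Affine matrices of size $k+1$ in $n+1$ variables have $(n+2)(k+1)^2$ real parameters. A nonzero $D^d$ has finitely many divisors up to scale. So the divisors of degree at most $d$ that arise in this way form a semialgebraic set of dimension at most $(n+2)(k+1)^2+1$.

The map $P\mapsto Q$ is linear and injective on a space of dimension $\binom{n+d}d$. If this dimension is larger, the polynomials with $k(P)\le k$ lie in a null set. ∎

For explicit priors, consider the following positive polynomial in $r^2+r$ variables:

$$
P_r=1+(1+T_r)^2,\qquad T_r(y,u)=\prod_{i=1}^r\Big(u_i\sum_{j=1}^ry_{ij}u_j\Big).
$$

**Corollary 15 (Equivalence with Valiant's Conjecture).** *The following are equivalent.*

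1. *$k(P_r)$ is polynomially bounded in $r$.*
2. *$\operatorname{dc}(\operatorname{per}_r)$ is polynomially bounded in $r$.*
3. *$k(P)$ is polynomially bounded for every family of positive polynomials whose degree, circuit size, and number of variables are polynomially bounded.*

*Proof.* Assume the first statement. Let $Q$ and $Q_T$ be the images of $P_r$ and $T_r$ under $e^{\tau\Delta/2}$. Since $T_r$ is homogeneous of degree $3r$, any complex $\omega$ with $\omega^{3r}=-1$ gives

$$
Q(s,\tau)-Q(\omega s,\omega^2\tau)=4Q_T(s,\tau).
$$

With $u$ standard Gaussian,

$$
Q_T\big((y,0),1\big)=\sum_{\sigma:[r]\to[r]}\ \prod_iy_{i\sigma(i)}\ \mathbb E\prod_ju_j^{1+|\sigma^{-1}(j)|}=\operatorname{per}_r(y).
$$

Indeed, a nonzero term requires every $|\sigma^{-1}(j)|$ to be odd, so $\sigma$ is a permutation. Thus $\beta(\operatorname{per}_r)=O(\beta(Q))$, and Theorem 13 gives the second statement.

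Assume the second statement, and let $P$ have degree $d\ge1$. The Gauss-Hermite product rule with $2^b$ nodes per coordinate, where $d<2^b\le2d$, computes $Q(s,\sigma^2)$ exactly. Its one-dimensional nodes and weights are multilinear polynomials of $b$ index bits, with circuits of size polynomial in $d$.

Interpolating in $\tau$ at $d+1$ values writes $Q$ as a Boolean sum of the kind in Section 5.1. So $Q$ is a specialization of a permanent of polynomial size, and Theorem 13 gives the third statement. The third statement contains the first. ∎

## 6. Extension to Lie Group Updates

The affine maps of the EDH flow form a group. We now allow any finite-dimensional, second countable Lie group $\mathcal G$ acting smoothly on $M$, and we drop the requirement that particles follow the log-homotopy.

For a diffeomorphism $\gamma$, write $\gamma^*q=(q\circ\gamma)\,|\operatorname{Jac}\gamma|$. This is the density obtained by moving samples of $q$ by $\gamma^{-1}$.

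### 6.1 Review of Two Algebraic Results

**Gabber's theorem** (Gabber, 1981). Let $\mathfrak h$ be a finite-dimensional Lie algebra in characteristic zero, and let $I$ be a left ideal of its enveloping algebra $U(\mathfrak h)$. The leading symbols of $I$ span an ideal $\operatorname{gr}I$ of the symmetric algebra of $\mathfrak h$. Its radical is closed under the Poisson bracket, which restricts to the Lie bracket on $\mathfrak h$.

**Chevalley's theorem** (Borel, 1991, §7). A real matrix Lie algebra is *algebraic* if it is the Lie algebra of an algebraic group. A Lie algebra generated by algebraic subalgebras is algebraic. If $\bar{\mathfrak l}$ is the smallest algebraic Lie algebra containing $\mathfrak l$, then $[\bar{\mathfrak l},\bar{\mathfrak l}]=[\mathfrak l,\mathfrak l]$.

### 6.2 Exact Lie Group Updates are Gaussian

**Theorem 16 (Lie Group Updates Force a Gaussian Law).** *Suppose that, for all $z$ in a nonempty open set, the posteriors $p_{z,1}$ lie in one orbit $\{\gamma^*b:\gamma\in\mathcal G\}$. Then $\nu$ is Gaussian. Conversely, if Assumption 1 holds and $\nu$ is Gaussian, then all transient densities lie in one orbit of the affine group of $\mathbb R^r$.*

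*Proof.* For the converse, let the affine group act on $\xi$.

For the direct statement, fix $z_0$ in the open set and $e\in\mathbb R^m$. Put $\eta=e^\top h$ and $q_\theta=p_{z_0+\theta e,1}\propto q_0e^{\theta\eta}$. It suffices to show that $\eta$ is Gaussian under one $q_\theta$. Exponential tilting then makes it Gaussian under $q_0$. As $e$ is arbitrary, $h$ is Gaussian under $q_0$. The finite measure $\nu$ is proportional to this law times $e^{\|y-z_0\|^2/2}$, so it is Gaussian too.

*Step 1: a smooth curve of transformations.* For compact $K\subset\mathcal G$, the set of $\theta$ such that $q_\theta=\gamma^*b$ for some $\gamma\in K$ is closed. By Baire's theorem, one such set contains an open interval.

Fix $\theta$ in this interval. Let $\mathfrak m$ be a complement to the Lie algebra of the closed stabilizer of $q_\theta$. Compactness and local coordinates modulo the stabilizer give $\theta_j\to\theta$, with $\theta_j\ne\theta$, and $X_j\to0$ in $\mathfrak m$ such that $q_{\theta_j}=(\exp X_j)^*q_\theta$. Pointwise,

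$$
q_{\theta_j}-q_\theta=\nabla\cdot(q_\theta X_j)+o(\|X_j\|).
$$

The map $X\mapsto\nabla\cdot(q_\theta X)$ is injective on $\mathfrak m$. Evaluating at finitely many points therefore gives $\|X_j\|=O(|\theta_j-\theta|)$. A limit point $X$ of $X_j/(\theta_j-\theta)$ satisfies $\partial_\theta q_\theta=\nabla\cdot(q_\theta X)$, that is,

$$
\operatorname{div}_{q_0}X+\theta X\eta=\eta-\mathbb E_{q_\theta}\eta .
$$

This is a finite-dimensional linear system with analytic coefficients. On a subinterval of constant rank it has an analytic solution.

Recenter that subinterval at $\theta=0$, write $q=q_0$, and integrate the solution in $\mathcal G$. We obtain a smooth curve with $\gamma_0=\mathrm{id}$ and

$$
\gamma_\theta^*q=q\,e^{\theta\eta-\kappa(\theta)},\qquad\kappa(\theta)=\log\mathbb E_qe^{\theta\eta}.
$$

Write $\partial_\theta\gamma_\theta=Y_\theta\circ\gamma_\theta$. Let $\mathfrak h$ be the finite-dimensional Lie algebra generated by the fields $Y_\theta$. Let $\mathcal H$ be the corresponding connected group, which contains the curve.

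*Step 2: a finite-dimensional invariant space.* Adjoin to $C^\infty(M)$ a formal symbol $L$ standing for $\log q$. Extend the usual actions on functions by

$$
XL=\operatorname{div}_qX,\qquad\gamma^*L=L+\log(\gamma^*q/q).
$$

The identity $\operatorname{div}_q[X,Y]=X\operatorname{div}_qY-Y\operatorname{div}_qX$ makes $\mathbb RL\oplus C^\infty(M)$ a representation of $\mathfrak h$. We have

$$
\gamma_\theta^*L=L+\theta\eta-\kappa(\theta). \tag{4}
$$

Differentiating twice, with $\partial_\theta\gamma_\theta^*=\gamma_\theta^*Y_\theta$, gives

$$
(Y_\theta^2+\partial_\theta Y_\theta)L=-\kappa''(\theta).
$$

Let $I\subset U(\mathfrak h)$ be the left ideal of operators that send $L$ to a constant function. Then $Y_\theta^2\in\operatorname{gr}I$, so each $Y_\theta$ lies in the radical of $\operatorname{gr}I$. By Gabber's theorem, so does all of $\mathfrak h$. Hence $\operatorname{gr}I$, and with it $I$, has finite codimension.

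The smallest $\mathfrak h$-invariant space containing $L$ and $1$ is therefore $\mathbb RL\oplus V$, with $V\subset C^\infty(M)$ finite-dimensional. Integrating the resulting linear differential equations shows that this space is $\mathcal H$-invariant. By (4), $\eta\in V$.

*Step 3: all eigenvalues have modulus one.* Call $f$ *sub-Gaussian* if $\mathbb E_qe^{\delta f^2}<\infty$ for some $\delta>0$. The function $\eta$ is sub-Gaussian because $q$ contains a Gaussian likelihood factor. By the Cauchy-Schwarz inequality,

$$
\mathbb E_qe^{\delta(f\circ\gamma_\theta)^2}\le\big(\mathbb E_qe^{2\delta f^2}\big)^{1/2}\big(\mathbb E_q[q/q_\theta]\big)^{1/2},
$$

and the last factor is finite. Let $V'$ be the sub-Gaussian subspace of $V$. Then $\mathbb RL\oplus V'$ is preserved by every $\gamma_\theta^*$, hence by every $Y_\theta$, hence by $\mathfrak h$. By minimality, $V'=V$.

Fix $\gamma\in\mathcal H$ and put $g=\log(\gamma^*q/q)\in V$. For a set $A$ of positive probability, Jensen's inequality gives

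$$
q(\gamma A)\ge q(A)\,e^{\mathbb E_q[g\mid A]},\qquad
e^{\delta(\mathbb E_q[g\mid A])^2}\le\frac{\mathbb E_qe^{\delta g^2}}{q(A)} .
$$

Thus $t_j=1-\log q(\gamma^jA)$ satisfies $t_{j+1}\le t_j+C\sqrt{t_j}$, and so $t_j=O(j^2)$.

Suppose $f\circ\gamma=\alpha f$ with $0\ne f\in V\otimes\mathbb C$ and $|\alpha|>1$. Take a nonempty set $A=\{|f|>\epsilon\}$. On $\gamma^jA$ we have $|f|>\epsilon|\alpha|^j$. The sub-Gaussian tail of $f$ then makes $t_j$ grow exponentially, a contradiction.

Applying this also to $\gamma^{-1}$ shows that all eigenvalues of $\gamma^*$ on $V$ have modulus one. The remaining eigenvalue on $\mathbb RL\oplus V$ is $1$.

*Step 4: $\kappa$ is algebraic.* Let $\Gamma$ be the connected matrix group of the maps $\gamma^*$, $\gamma\in\mathcal H$, on $\mathbb RL\oplus V$. Let $A_1,\dots,A_l$ be a basis of its Lie algebra $\mathfrak l$. Let $\bar\Gamma$ be the Euclidean identity component of its Zariski closure, which is a semialgebraic group.

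By Step 3, the semisimple part of $A_i$ generates a group whose closure is a compact torus $\mathbb T_i$. The smallest algebraic Lie algebra containing $A_i$ is $\mathbb RA_i+\operatorname{Lie}\mathbb T_i$. Chevalley's theorem gives

$$
\bar{\mathfrak l}=\mathfrak l+\sum_i\operatorname{Lie}\mathbb T_i,\qquad[\bar{\mathfrak l},\bar{\mathfrak l}]\subset\mathfrak l .
$$

So $\Gamma$ contains the commutator subgroup of $\bar\Gamma$. The set $\Gamma\,\mathbb T_1\cdots\mathbb T_l$ is then a subgroup containing a neighborhood of the identity, and it equals $\bar\Gamma$.

The group $\bar\Gamma$ preserves the affine hyperplane $L+V$ and fixes $1$, since these are algebraic conditions. On this hyperplane define $\Phi(L+f)=\log\mathbb E_qe^f$. This function is finite and continuous by Step 3. It is $\Gamma$-invariant because a change of variables preserves total mass. As the tori are compact, $\Phi$ is bounded on the orbit $\bar\Gamma L$.

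Suppose this orbit contained both $v$ and $v+t$ for a constant $t\ne0$. Iterating the element that sends $v$ to $v+t$ would put every $v+jt$ in the orbit. This is impossible, because $\Phi(v+jt)=\Phi(v)+jt$.

Hence the semialgebraic set $\{(\theta,t):L+\theta\eta-t\in\bar\Gamma L\}$ has at most one $t$ for each $\theta$. By (4), it is the graph of $\kappa$ over an interval. So $\kappa$ is algebraic.

*Step 5: conclusion.* The function $\mathbb E_qe^{\theta\eta}$ is entire and satisfies the growth bound of Lemma 5, because $\eta$ is sub-Gaussian. Its logarithmic derivative $\kappa'$ is algebraic. Therefore $\kappa=\log Q+S$ with $\deg S\le2$, and $\log Q$ is algebraic.

If $Q$ had a complex zero, continuation around it would give $\log Q$ infinitely many branches. Thus $Q$ is constant, $\kappa$ is quadratic, and $\eta$ is Gaussian. ∎

When $\nu$ is Gaussian, Bayes' rule is a Kalman update of $h(x)$ that leaves the law of $x$ given $h(x)$ unchanged. Theorem 16 shows that, with additive Gaussian noise, no other update can be realized by a Lie group. In particular, the flows (2) with $H=I$ and nonconstant $P$ have finitely many modes, but their flow maps do not all belong to any finite-dimensional Lie transformation group.

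## 7. Conclusions

For additive Gaussian noise, an exact finitely parameterized flow requires a Hermite-Gaussian noise-free measurement, and an exact Lie group update requires a Gaussian one. Both conditions are sufficient for split models. The new exact flows include multimodal examples, and their minimal number of modes is governed by determinantal complexity. For range, bearing, and attitude measurements, approximation is unavoidable within these classes.

The converse statements do not cover models that fail Assumption 1, and the error floor in Proposition 10 is not quantitative. Further questions are the classification for unbounded non-Gaussian log-likelihoods, flows with exponential dependence on their parameters, and the number of modes needed for a prescribed nonzero error.

## Appendix A

This appendix proves Proposition 10.

*Proof.* Shrink $U$ to a small closed ball, and let $q_0$ be the transient density at its center. For $q=p_{z,\lambda}$ with $(z,\lambda)\in U$, both $\mathbb E_{q_0}(q/q_0)^3$ and $\mathbb E_{q_0}(q_0/q)^3$ are uniformly bounded. Indeed, each is a bounded multiple of the prior mean of the exponential of a quadratic in $h$ that is uniformly bounded above.

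Write $\|\cdot\|_*$ for the norm of $L^{3/2}(q_0)$. Hölder's inequality gives a constant $C$, independent of the modes, such that

$$
\|f\|_*\le C\|f\|_{L^2(q)},\qquad\mathbb E_q|f|\le C\|f\|_* .
$$

Suppose a $k$-mode flow has error less than $\varepsilon$ throughout $U$. The functions

$$
1,\qquad\ell_z,\qquad g_j=\operatorname{div}_pX_j-\lambda(h-z)^\top X_jh
$$

are polynomials of degree at most two in $(z,\lambda)$. Their values lie in a fixed subspace of $L^{3/2}(q_0)$ of dimension at most $d_0=(k+1)(m+2)$. By John's ellipsoid theorem, this subspace has a Euclidean norm with $\|f\|_*\le|f|\le\sqrt{d_0}\,\|f\|_*$.

Choose a subfamily of the $g_j$ that is a basis of their span for generic $(z,\lambda)$. Mass conservation gives $\mathbb E_qg_j=0$, so the subfamily stays independent when $1$ is added. Let $D\ne0$ be the Gram determinant of the enlarged family.

By Cramer's rule, the orthogonal projection of $\ell_z$ onto this span has coefficient $N/D$ on $1$. Here $N$ and $D$ are polynomials of degree at most $4k+2$. The projection residual $f$ satisfies $\mathbb E_qf=c-N/D$ and $|f|\le C\sqrt{d_0}\,\varepsilon$. Consequently,

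$$
|Dc-N|\le C^2\sqrt{d_0}\,\varepsilon\,|D|
$$

at generic points, and by continuity on all of $U$.

If the proposition failed, we could let $\varepsilon\to0$ with $k$ fixed. Normalize each pair $(D,N)$ so that $\sup_U|D|=1$. The pairs are then bounded in a finite-dimensional space, and a subsequence converges to a pair with $D\ne0$ and $Dc=N$. Thus $c$ is algebraic, and Proposition 6 makes $\nu$ Hermite-Gaussian, a contradiction. ∎
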